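\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dist}[1]{\langle #1\rangle}
\DeclareMathOperator{\vol}{vol}

\title{Space-filling lattice designs with\\ dimension-independent mesh ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sakai and Goda constructed quasi-uniform rank-1 lattice point sets in $[0,1]^d$ for special or prime numbers of points $N$, with mesh ratio bounds that depend on $d$. We remove both the restriction on $N$ and the dependence on $d$. For all $d,N\ge2$, a component-by-component algorithm finds a rank-1 lattice point set whose mesh ratio is at most $96$ in every $\ell_p$ norm, using $O(dN\log N\log\log N)$ real arithmetic operations. For prime $N$, the bound is $8e\cdot4^{1/d}$ and the cost is $O(dN\log N)$. We then prove the existence of a single base-2 lattice sequence, extensible in both $N$ and $d$, whose mesh ratio is bounded by a (very large) absolute constant for all $N\ge2$ and all $d$. For any prescribed $\varepsilon>0$, it can be chosen so that its projection onto each finite set $u$ of coordinates has mesh ratio $O_\varepsilon((\max u/|u|)^{2+\varepsilon})$. No sequence of this type admits an exponent below $1$. When the number of coordinates is fixed, the digits of the generating vector needed for $N$ points can be computed in time polynomial in $\log N$.
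\end{abstract}

\section{Introduction}\label{sec:intro}

A design for a computer experiment should leave no large part of the domain unexplored, and it should not spend two runs on nearly the same input. The first requirement is measured by the covering radius and the second by the separation radius \cite{JMY90}. Their quotient is the mesh ratio, and designs with bounded mesh ratio are called quasi-uniform. In kernel interpolation and Gaussian process regression, the two radii control the error and the conditioning, respectively, and the mesh ratio itself enters the error bounds when the smoothness is misspecified \cite{W05,WBG21}. Since such experiments often have many inputs, it matters how the bound on the mesh ratio depends on the dimension.

Without structural constraints, greedy packing attains mesh ratio $2$ in every dimension \cite{PZ23}. It solves a farthest-point problem at each step, and the near-linear cost bounds for its exact implementation are for fixed dimension \cite{YG26}. Quasi-Monte Carlo point sets are much easier to store and generate, but the two-dimensional Sobol' sequence and fully scrambled $(t,d)$-sequences, for example, are not quasi-uniform \cite{G24,S26}. Lattices behave better. Dick, Goda, Larcher, Pillichshammer and Suzuki \cite{DGLPS25} proved that quasi-uniform rank-1 lattice point sets exist for prime $N$, and they characterized the quasi-uniform Kronecker sequences. Their constants depend on $d$, and they left this dependence as a question for future work \cite[Section~1.1]{DGLPS25}. Separation in projections of lattice-based designs is studied in \cite{H21}, and numerical optimization of rank-1 lattice designs in \cite{HGL25}.

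The work closest to ours is that of Sakai and Goda \cite{SG26}, who made the existence result constructive in two ways. Their Theorem~3.2 gives explicit generating vectors when $N$ is a best approximation denominator of an algebraic vector, with a bound depending on that vector and on $d$. Their Theorem~3.4 treats prime $N$ by a search over Korobov parameters, with lattice reductions for each of the $N-1$ candidates. For large $N$, following the constants through its proof gives a bound of order $(8e/\pi)^{d/2}$, up to factors polynomial in $d$. Neither construction is nested, and they observe that the first can have degenerate projections. We improve these theorems as follows.

\begin{enumerate}
\item \emph{Every $N$, with an absolute constant} (Theorem~\ref{thm:cbc}). For all $d,N\ge2$, a fast component-by-component (CBC) algorithm produces a rank-1 lattice point set with mesh ratio at most $96$, simultaneously in all $\ell_p$ norms. For prime $N$ the bound is $8e\cdot4^{1/d}<44$. Every design has mesh ratio at least $1$, so these bounds are optimal up to an absolute factor.
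\item \emph{One sequence for all $N$ and $d$} (Theorem~\ref{thm:ext}). There is a base-2 lattice sequence with infinitely many coordinates such that its first $N\ge2$ points, in its first $d$ coordinates, have mesh ratio at most an absolute constant. This constant is far larger than $96$. The projection onto any finite set $u$ of coordinates is quasi-uniform too, with a constant polynomial in $\max u/|u|$. Such growth is unavoidable (Proposition~\ref{prop:lower}).
\end{enumerate}
As an elementary benchmark, we also give a closed-form generating vector for every $N\ge2$, with mesh ratio at most $8d^{1/p}$ in the $\ell_p$ norm (Proposition~\ref{prop:explicit}). Both this point set and the CBC point set have isotropic discrepancy at most $8dN^{-1/d}$ (Corollary~\ref{cor:iso}).

For unrestricted lattices in the whole of $\RR^d$, dimension-independent ratios of covering to packing radius go back to Rogers \cite{R50} and Butler \cite{B72}; see also \cite{ORW22}. A rank-1 design must in addition contain $\ZZ^d$ with a cyclic quotient of prescribed order, and it must cover the corners of the cube using only points inside the cube. The treatment of the corners in \cite[Lemma~2.6]{SG26} already costs a factor $1+\sqrt d$. We avoid this loss by controlling covering in $\ell_\infty$ and separation in $\ell_1$. Both are certified by sums of products over the coordinates, which can be optimized without lattice reduction.

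Section~\ref{sec:prelim} fixes notation and develops these certificates. Section~\ref{sec:construction} contains the constructions and their analysis, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We write $\{x\}$ for the fractional part of $x\in\RR$ and $\dist{x}$ for its distance to $\ZZ$. For $f\colon\RR\to[0,\infty)$, we put $\int f=\int_\RR f(x)\,dx$ and $f^{\otimes}(\bx)=\prod_{j=1}^df(x_j)$.

\subsection{Quasi-uniform designs}

Let $P\subset[0,1]^d$ be finite with $|P|\ge2$, and let $1\le p\le\infty$. The covering radius, separation radius and mesh ratio of $P$ are
\[
h_p(P)=\sup_{\bx\in[0,1]^d}\min_{\by\in P}\|\bx-\by\|_p,\qquad
q_p(P)=\frac12\min_{\substack{\bx,\by\in P\\ \bx\ne\by}}\|\bx-\by\|_p,\qquad
\rho_p(P)=\frac{h_p(P)}{q_p(P)}.
\]
The results of \cite{SG26} concern $p=2$. The midpoint of a closest pair shows that $\rho_p(P)\ge1$.

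\subsection{Lattices}

An \emph{integration lattice with $N$ points} is a lattice $\Lambda\subset\RR^d$ containing $\ZZ^d$ with index $N$. Its point set is $P(\Lambda)=\Lambda\cap[0,1)^d$. If $\bz\in\ZZ^d$ has a component coprime to $N$, then $\Lambda=\ZZ^d+\ZZ\,\bz/N$ is such a lattice, and $P(\Lambda)$ is the rank-1 lattice point set
\[
P_{N,\bz}=\bigl\{(\{nz_1/N\},\dots,\{nz_d/N\}) : 0\le n<N\bigr\}.
\]
We put
\[
\delta(\Lambda)=\min_{\bx\in\Lambda\setminus\ZZ^d}\|\bx\|_1 ,
\]
and call $\Lambda$ \emph{$\ell$-dense} if it meets every translate of $[0,\ell)^d$. Every integration lattice is $\ell$-dense for $\ell\ge1$. If $\Lambda$ is $\ell$-dense, then the $\Lambda$-translates of $Q_\ell=[-\ell/2,\ell/2]^d$ cover $\RR^d$. Hence $Q_\ell$ contains a measurable fundamental domain of $\Lambda$, which has volume $1/N$.

The covering part of the next lemma is the argument of \cite[Lemma~2.4]{DGLPS25}.

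\begin{lemma}\label{lem:ratio}
Let $\Lambda\subset\Lambda'$ be integration lattices, and let $P(\Lambda)\subset P\subset P(\Lambda')$ with $|P|\ge2$. If $\Lambda$ is $\ell$-dense and $\delta(\Lambda')\ge d\lambda$ for some $\lambda>0$, then for all $1\le p\le\infty$,
\[
h_p(P)\le d^{1/p}\ell,\qquad q_p(P)\ge d^{1/p}\lambda/2,\qquad \rho_p(P)\le2\ell/\lambda .
\]
\end{lemma}

\begin{proof}
If $\ell\le1$, each point of $[0,1]^d$ lies in the closure of a translate of $[0,\ell)^d$ contained in $[0,1)^d$. That translate meets $P(\Lambda)$, so $h_\infty(P)\le\ell$. For $\ell>1$ this bound is trivial. The difference of two distinct points of $P$ lies in $\Lambda'\setminus\ZZ^d$. Now apply $d^{1/p-1}\|\bx\|_1\le\|\bx\|_p\le d^{1/p}\|\bx\|_\infty$.
\end{proof}

\subsection{Kernel sums and quasi-uniformity}

For $s,\sigma>0$, define
\[
\tau_s(x)=\max(1-|x|/s,0),\qquad e_\sigma(x)=\exp(-|x|/\sigma).
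\]
Both functions are even, equal to $1$ at the origin, and nonincreasing and convex on $[0,\infty)$. Their integrals are $s$ and $2\sigma$.

A small sum of $e_\sigma^\otimes(\bx)=\exp(-\|\bx\|_1/\sigma)$ over lattice points excludes short vectors. Such exponential weights are familiar from packing bounds \cite{EOR91}. For covering we use
\[
V_s(\Lambda)=\frac1{Ns^d}\sum_{\bx\in\Lambda}\tau_s^\otimes(\bx)-1 .
\]
The following lemma combines the second moment method with the classical fact that doubling a symmetric convex body whose lattice translates cover more than half of space gives a covering; see, for example, \cite{GMR05}.

\begin{lemma}\label{lem:cover}
Let $\Lambda$ be an integration lattice with $N$ points. Then $V_s(\Lambda)\ge0$. If $V_s(\Lambda)<1$, then $\Lambda$ is $2s$-dense.
\end{lemma}

\begin{proof}
Let $Q=[0,s)^d$ and $\nu(\by)=|\Lambda\cap(\by+Q)|$. The function $\nu$ is $\Lambda$-periodic with mean $\mu=Ns^d$. The mean of $\nu^2$ is
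\[
N\sum_{\bx\in\Lambda}\vol\bigl(Q\cap(Q+\bx)\bigr)=\mu\sum_{\bx\in\Lambda}\tau_s^\otimes(\bx)=\mu^2(1+V_s(\Lambda)).
\]
Thus $V_s(\Lambda)\ge0$. By the Cauchy--Schwarz inequality, the periodic set $U=\{\nu>0\}=\Lambda-Q$ has density at least $1/(1+V_s(\Lambda))$. If this exceeds $1/2$, then $U$ meets $\by-U$ for every $\by\in\RR^d$. Hence $\by\in U+U=\Lambda-[0,2s)^d$.
\end{proof}

Conversely, denseness bounds kernel sums.

\begin{lemma}\label{lem:riemann}
Let $\Lambda$ be an $\ell$-dense integration lattice with $N$ points, and let $f\colon\RR\to[0,1]$ be even and nonincreasing on $[0,\infty)$. For every $\by\in\RR^d$,
\[
\sum_{\bx\in\by+\Lambda}f^\otimes(\bx)\le N\Bigl(\ell+\int f\Bigr)^d .
\]
\end{lemma}

\begin{proof}
Put $g(x)=f(\max(|x|-\ell/2,0))$, so that $\int g\le\ell+\int f$. We have $f^\otimes(\bx)\le g^\otimes(\bx+\boldsymbol v)$ for all $\boldsymbol v\in Q_\ell$. Average over $\boldsymbol v$ in a fundamental domain contained in $Q_\ell$, and sum over $\bx$.
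\end{proof}

Finally, we record some one-dimensional estimates. Let $r\in\NN$ and $f\in\{\tau_s,e_\sigma\}$. Monotonicity and convexity, respectively, give
\begin{equation}\label{eq:onedim}
\sum_{b\in\ZZ\setminus\{0\}}f(b/r)\le r\int f,\qquad \sum_{b\in\ZZ,\ b\text{ odd}}f(b/r)\le\frac r2\int f .
\end{equation}
Direct summation and the inequality $\coth^2v\le1+v^{-2}$ give
\begin{align}
\sum_{b\in\ZZ}\tau_s(b/r)&=rs+\frac{\{rs\}(1-\{rs\})}{rs}\le rs+\frac1{4rs},\label{eq:tent}\\
\sum_{b\in\ZZ}e_\sigma(b/r)&=\coth\frac1{2\sigma r}\le\sqrt{1+(2\sigma r)^2}.\label{eq:exp}
\end{align}

\section{Construction of space-filling lattice designs}\label{sec:construction}

\subsection{Explicit rank-1 lattice construction}

If the constant may depend on $d$, no search is needed for any $N$. The idea is to read the coordinates of a point as shifts of one digit expansion. Similar digit patterns are used for $\ell_\infty$-maximin Latin hypercube designs \cite{DRH09}.

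Let $d,N\ge2$ and $g=\lfloor N^{1/d}\rfloor$. Let $i\in\{0,\dots,d-1\}$ be maximal with $g^{d-i}(g+1)^i\le N$. Put $g_j=g$ for $j\le d-i$ and $g_j=g+1$ for $j>d-i$, and set
\begin{equation}\label{eq:explicit}
\bz=(1,\ g_1,\ g_1g_2,\ \dots,\ g_1\cdots g_{d-1}).
\end{equation}

\begin{proposition}\label{prop:explicit}
For all $d,N\ge2$ and $1\le p\le\infty$, the vector \eqref{eq:explicit} satisfies
\[
\rho_p(P_{N,\bz})\le2(1+1/g)^2d^{1/p}\le8d^{1/p}.
\]
The associated lattice is $(2/g)$-dense.
\end{proposition}

\begin{proof}
The product $G=g_1\cdots g_d$ satisfies $G\le N<G(g+1)/g$. Fix integers $0\le k_j<g_j$. The interval of length $1/G$, closed on the left and starting at $\sum_jk_j/(g_1\cdots g_j)$, contains a fraction $n/N$. Its mixed-radix expansion shows that $\{nz_j/N\}\in[k_j/g_j,(k_j+1)/g_j)$ for all $j$. Thus every cell of this grid contains a point. So $h_\infty\le1/g$, and the lattice is $(2/g)$-dense.

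Put $\lambda=g/(g+1)^2$, and suppose that $0<|n|\le N/2$ and $\dist{nz_j/N}<\lambda$ for all $j$. Then $|nz_1/N|<\lambda$. If $|nz_j/N|<\lambda$, then $|nz_{j+1}/N|<(g+1)\lambda<1-\lambda$, which forces $|nz_{j+1}/N|<\lambda$. By induction $z_d/N<\lambda$. This contradicts $z_d/N=G/(g_dN)>\lambda$. Hence $q_\infty\ge\lambda/2$. Finally, $h_p\le d^{1/p}h_\infty$ and $q_p\ge q_\infty$.
\end{proof}

This is already dimension-independent for $p=\infty$. For finite $p$, removing the factor $d^{1/p}$ requires every difference of two points to be spread over many coordinates. The remaining constructions achieve this.

\subsection{Component-by-component construction}\label{subsec:cbc}

Let $d,N\ge2$. We use three parameters $s,\sigma,\gamma$, given by
\begin{align}
&s=2/L,\quad \sigma=1/(8L),\quad \gamma=2/3,\qquad\text{where }L=\max(N^{1/d},4),\label{eq:par1}\\
\intertext{or, when $N$ is prime, by}
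&s=(2/N)^{1/d},\quad \sigma=(2N)^{-1/d}/(2e),\quad \gamma=1.\label{eq:par2}
\end{align}
For $\bz\in\{1\}\times\{1,\dots,N-1\}^{d-1}$ with lattice $\Lambda$, and for $f\in\{\tau_s,e_\sigma\}$, put
\[
E_f(\bz)=\sum_{n=1}^{N-1}\prod_{j=1}^df(\dist{nz_j/N}).
\]
If $s<1/2$, then $V_s(\Lambda)=(1+E_{\tau_s}(\bz))/(Ns^d)-1$. Our quality criterion is
\[
K(\bz)=\mathbf 1_{\{s<1/2\}}\,V_s(\Lambda)+e^{\gamma d}E_{e_\sigma}(\bz).
\]
Both terms are nonnegative. By Lemma~\ref{lem:cover} and the definition of $e_\sigma$,
\begin{equation}\label{eq:certificate}
K(\bz)<1\quad\Longrightarrow\quad\Lambda\text{ is $2s$-dense and }\delta(\Lambda)\ge d\gamma\sigma .
\end{equation}
Algorithm~\ref{alg:cbc} applies the CBC principle \cite{SR02} to the conditional averages of $K$.

\begin{algorithm}[ht]
\caption{CBC construction}\label{alg:cbc}
\begin{algorithmic}[1]
\REQUIRE $d,N\ge2$ and parameters \eqref{eq:par1} or \eqref{eq:par2}.
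\STATE Set $z_1=1$, $\omega_{\tau_s}=\mathbf 1_{\{s<1/2\}}/(Ns^d)$ and $\omega_{e_\sigma}=e^{\gamma d}$.
\STATE Compute $M_f(n)=\frac1{N-1}\sum_{z=1}^{N-1}f(\dist{nz/N})$ for $1\le n<N$ and $f\in\{\tau_s,e_\sigma\}$.
\FOR{$j=2,\dots,d$}
\STATE Choose $z_j\in\{1,\dots,N-1\}$ minimizing $\sum_f\omega_f\sum_{n=1}^{N-1}M_f(n)^{d-j}\prod_{i=1}^jf(\dist{nz_i/N})$.
\ENDFOR
\RETURN $\bz$.
\end{algorithmic}
\end{algorithm}

As is usual for fast CBC algorithms, we count real arithmetic operations, comparisons and evaluations of elementary functions at unit cost. We use the following result of Nuyens and Cools \cite{NC06a,NC06b}. Given $r\ge2$ and functions $v,F$ on $\ZZ/r\ZZ$, the sums $\sum_{n\bmod r}v(n)F(nz)$ can be computed for all $z$ coprime to $r$ in $O(r\log r)$ operations.

\begin{theorem}\label{thm:cbc}
Let $d,N\ge2$. The following bounds hold for all $1\le p\le\infty$ simultaneously.
\begin{enumerate}
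\item[(a)] With the parameters \eqref{eq:par1}, the output of Algorithm~\ref{alg:cbc} satisfies
\[
h_p(P_{N,\bz})\le\frac{4d^{1/p}}L,\qquad q_p(P_{N,\bz})\ge\frac{d^{1/p}}{24L},\qquad \rho_p(P_{N,\bz})\le96 .
\]
It can be computed in $O(dN\log N\log\log(N+2))$ operations.
\item[(b)] If $N$ is prime, the output for the parameters \eqref{eq:par2} satisfies $\rho_p(P_{N,\bz})\le8e\cdot4^{1/d}$. It can be computed in $O(dN\log N)$ operations.
\end{enumerate}
The implied constants are absolute.
\end{theorem}

\begin{proof}
Let $\EE$ denote the average over independent uniform $z_2,\dots,z_d\in\{1,\dots,N-1\}$. Up to an additive constant, the quantity minimized at step $j$ is the average of $K$ over $z_{j+1},\dots,z_d$. So the output satisfies $K(\bz)\le\EE K$. By \eqref{eq:certificate} and Lemma~\ref{lem:ratio}, all the stated geometric bounds follow once we show that $\EE K<1$.

\emph{Prime $N$.} We claim that $M_f(n)\le\int f$ for each kernel occurring in $K$. Since $N$ is prime, $(N-1)M_f(n)\le\sum_{b\ne0}f(b/N)$. For $f=\tau_s$ with $s<1/2$, this sum vanishes if $Ns\le1$. Otherwise, by \eqref{eq:tent}, it is at most $Ns-3/4\le(N-1)s$. For $f=e_\sigma$, put $I=2\sigma<2/3$. Then $(2N-1)I\le2(N-1)$, so \eqref{eq:exp} bounds the sum by $\sqrt{1+N^2I^2}-1\le(N-1)I$. This proves the claim.

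It follows that $\EE E_f\le(N-1)(\int f)^d$, and therefore
\begin{equation}\label{eq:primeavg}
\EE K<\frac1{Ns^d}+N(2e\sigma)^d=1 .
\end{equation}

\emph{General $N$.} Since $f$ is maximal at $0$, the average $M_f(n)$ does not decrease if we include $z=0$. Let $r=N/\gcd(n,N)$ be the order of $n$ modulo $N$. For uniform $z\bmod N$, the number $nz/N$ is uniform on $r^{-1}\ZZ/\ZZ$. Hence
\begin{equation}\label{eq:divisors}
\EE E_f\le\sum_{r\mid N,\ r>1}W_rB_r^{d-1},\qquad
W_r=\sum_{n\text{ of order }r}f(\dist{n/N}),\quad B_r=\frac1r\sum_{b\in\ZZ}f(b/r).
\end{equation}
By \eqref{eq:onedim}, we have $W_r\le\sum_{b\neq0}f(b/r)\le r\int f$ and $\sum_{r>1}W_r\le N\int f$.

Consider first $f=\tau_s$. This term is present only if $N>4^d$, and then $L=N^{1/d}$ and $Ns^d=2^d$. If $rs\le1$, then $W_r=0$. If $rs>1$, then \eqref{eq:tent} and convexity give
\[
B_r^{d-1}\le s^{d-1}\Bigl(1+\frac{c_d}{(rs)^2}\Bigr),\qquad c_d=(5/4)^{d-1}-1,
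\]
while $W_r/(rs)^2\le1$. As $N$ has at most $2\sqrt N$ divisors, we get $\EE E_{\tau_s}\le Ns^d+2c_ds^{d-1}\sqrt N$. Thus
\[
\EE V_s\le2^{-d}+c_dL^{1-d/2}\le2^{-d}(1+4c_d).
\]
The right-hand side decreases with $d$. It equals $1/2$ for $d=2$ and $13/32$ for $d=3$.

Now let $f=e_\sigma$ and $I=2\sigma$. Then $I\le1/16$ and $NI^d\le4^{-d}$, and \eqref{eq:exp} gives $B_r^2\le I^2+r^{-2}$.

Suppose that $d=2$. For $n$ of order $r>1$, we have $B_r\le I+1/r\le I+\dist{n/N}$. Since $\sum_{n\ge1}ne^{-nv}\le v^{-2}$ for $v>0$,
\[
\EE E_{e_\sigma}\le NI^2+\frac2N\sum_{n\ge1}ne^{-n/(N\sigma)}\le\frac32NI^2\le\frac3{32}.
\]
Therefore $\EE K\le\frac12+\frac3{32}e^{4/3}<0.86$.

Suppose that $d\ge3$. The terms of \eqref{eq:divisors} with $r\ge1/I$ contribute at most
\[
NI(\sqrt2I)^{d-1}\le\tfrac1{32}(\sqrt2/4)^{d-3}.
\]
For $2\le r<1/I$, put $v=1/(rI)>1$. Then $W_r\le2/(e^{2v}-1)$ and $B_r^2\le I^2(1+v^2)$. Moreover,
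\[
e^{2v}-1\ge2v+2v^2+\tfrac43v^3+\tfrac23v^4\ge3(1+v^2).
\]
So $W_rB_r^2\le2I^2/3$. Also $B_r\le(2^{-8}+2^{-2})^{1/2}<0.51$. There are fewer than $1/I$ such terms, so they contribute at most $\frac1{24}\,0.51^{d-3}$. Since $\sqrt2/4<0.51<e^{-2/3}$, we conclude that
\[
\EE K\le\frac{13}{32}+e^2\Bigl(\frac1{32}+\frac1{24}\Bigr)<0.95 .
\]

\emph{Cost.} Each step, as well as the computation of $M_f$, requires sums $\sum_nv(n)f(\dist{nz/N})$ for all $z$, where the vectors $v$ are updated in $O(N)$ operations per step. For prime $N$, the result of Nuyens and Cools applies directly.

In general, write $z=(N/r)z'$ with $r\mid N$ and $\gcd(z',r)=1$. The sum then depends only on the vector obtained by adding the entries of $v$ within residue classes modulo $r$. For $r<N$, compute this vector from the one for a divisor $r'$ of $N$ with $r'/r$ prime. This takes $O(r')$ operations, and each $r'$ is used at most $\log_2N$ times. Then apply the result of Nuyens and Cools to each $r$. One step thus costs $O(\log N\sum_{r\mid N}r)=O(N\log N\log\log(N+2))$.
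\end{proof}

\begin{remark}
For prime $N$, every component of $\bz$ is coprime to $N$, so $P_{N,\bz}$ is a Latin hypercube design. In high dimension, most generating vectors are good for prime $N$. Indeed, take $s=2N^{-1/d}$, $\sigma=N^{-1/d}/(4e)$ and $\gamma=1$. The argument for \eqref{eq:primeavg} gives $\EE K<2^{1-d}$. So a uniformly random vector with $z_1=1$ has $\rho_p\le32e$ for all $p$, with probability at least $1-2^{1-d}$.
\end{remark}

The isotropic discrepancy $J(P)$ is the supremum of $\bigl||P\cap C|/|P|-\vol(C)\bigr|$ over convex sets $C\subset[0,1)^d$. The next statement extends \cite[Theorem~3.3]{SG26} to every $N$, with a constant linear in $d$. The order $N^{-1/d}$ is optimal for integration lattices \cite[Chapter~5]{DKP22}.

\begin{corollary}\label{cor:iso}
The point sets of Proposition~\ref{prop:explicit} and Theorem~\ref{thm:cbc} satisfy $J(P_{N,\bz})\le8dN^{-1/d}$.
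\end{corollary}

\begin{proof}
All these lattices are $\ell$-dense with $\ell=4N^{-1/d}$, and we may assume $d\ell\le1$. Translating a fundamental domain contained in $Q_\ell$ by the points of $P_{N,\bz}\cap C$ shows that
\[
\vol\{\by:\by+Q_\ell\subset C\}\le|P_{N,\bz}\cap C|/N\le\vol(C+Q_\ell).
\]
The cube $Q_\ell$ is a sum of $d$ axis-parallel segments. Adding or eroding by one of them changes each parallel chord of a convex set by at most $\ell$. By Fubini's theorem, the left-hand side is at least $\vol(C)-d\ell$. Likewise, the right-hand side is at most $\vol(C)+\sum_{j=0}^{d-1}\ell(1+\ell)^j\le\vol(C)+2d\ell$.
\end{proof}

\subsection{Extensible lattice construction}\label{subsec:ext}

The output of Algorithm~\ref{alg:cbc} depends on both $N$ and $d$. We now look for one design to which runs and factors can be added indefinitely.

We use the lattice sequences of \cite{HHLL00,HN03}. Let the set of coordinates $\mathcal I$ be $\NN$ or $\{1,\dots,D\}$. Let $\bz=(z_j)_{j\in\mathcal I}$ consist of odd $2$-adic integers
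\[
z_j=1+\sum_{i\ge1}w_{i,j}2^i,\qquad w_{i,j}\in\{0,1\}.
\]
For $n=\sum_in_i2^i<2^t$ in binary, put $\varphi(n)=\sum_in_i2^{-i-1}$ and $x_{n,j}=\{\varphi(n)(z_j\bmod2^t)\}$. This does not depend on $t$. For a finite nonempty set $u\subset\mathcal I$, define
\[
S_{N,u}=\{(x_{n,j})_{j\in u}:0\le n<N\}\subset[0,1)^{|u|},\qquad \kappa_u=\frac{\max u}{|u|}\ge1 .
\]
Then $S_{2^t,u}$ is a rank-1 lattice point set and a Latin hypercube design. Note that $\kappa_u=1$ when $u=\{1,\dots,d\}$.

Infinitely many scales must be good at once, so a union bound over the scales no longer suffices. For one fixed $u$, this is a problem of the same kind as constructing $p$-adic badly approximable vectors, for which Cantor set constructions are available \cite{BV11,BH17}. We follow their principle of discarding bad digits shortly before they matter, implemented through a potential function in the manner of \cite{ES73}. The additional ingredient is Lemma~\ref{lem:failure}, which bounds the conditional probability of failure by a quantity exponentially small in $|u|$.

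Let $\PP_m$ and $\EE_m$ refer to independent uniform digits $w_{i,j}$, $i\ge m$, with $\bz\bmod2^m$ held fixed. Thus $\PP_1$ involves no conditioning. Until further notice, fix $u$ with $d=|u|\ge2$ and number its coordinates $1,\dots,d$. Put
\[
\Lambda_t=\ZZ^d+\ZZ\,2^{-t}(\bz_u\bmod2^t)\quad(t\ge0),\qquad X_t=\Lambda_t\setminus\Lambda_{t-1}\quad(t\ge1).
\]
Then $S_{2^t,u}=P(\Lambda_t)$. The set $X_t$ is a coset of $\Lambda_{t-1}$, and $2X_{t+1}\subset X_t$.

\begin{lemma}\label{lem:average}
For $m\ge1$, $i\ge0$ and $F\colon\RR^d\to[0,\infty)$,
\[
\EE_m\sum_{\bx\in X_{m+i}}F(\bx)=2^{-i(d-1)}\sum_{\bx\in X_m}F(2^{-i}\bx).
\]
\end{lemma}

\begin{proof}
We have $X_{m+i}\subset2^{-i}X_m$. Fix $\bx\in X_m$ and put $\by=2^m\bx$, a vector of odd integers. Then $2^{-i}\bx\in X_{m+i}$ if and only if $\by\equiv n\bz_u\pmod{2^{m+i}}$ for some odd $n$. Equivalently,
\[
z_j\equiv z_1y_1^{-1}y_j\pmod{2^{m+i}}\qquad(2\le j\le d).
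\]
These congruences hold modulo $2^m$ because $\bx\in X_m$. Given $z_1$, they therefore hold independently, each with probability $2^{-i}$.
\end{proof}

Let $a\ge2$ be an integer, and put
\[
A=2^a,\qquad k=4ad,\qquad s_t=A\,2^{-t/d},\qquad \sigma_t=A^{-1}2^{-t/d}.
\]
For $t\ge1$, let $\mathcal B_t$ be the event that at least one of the following occurs:
\begin{enumerate}
\item[(i)] some $\bx\in X_t$ has $\|\bx\|_1<d\sigma_t$;
\item[(ii)] $s_t<1/2$ and $V_{s_t}(\Lambda_t)\ge1$.
\end{enumerate}
This event is determined by $\bz_u\bmod2^t$. Since $\sigma_t$ decreases, Lemma~\ref{lem:cover} shows that if none of $\mathcal B_1,\dots,\mathcal B_m$ occurs, then
\begin{equation}\label{eq:good}
\delta(\Lambda_m)\ge d\sigma_m,\qquad\text{and $\Lambda_t$ is $2s_t$-dense for }0\le t\le m .
\end{equation}

\begin{lemma}\label{lem:failure}
Put $\pi=a(10/A)^d$.
\begin{enumerate}
\item[(a)] $\PP_1(\mathcal B_t)\le\pi$ for all $t\ge1$.
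\item[(b)] If $m\ge1$ and none of $\mathcal B_1,\dots,\mathcal B_m$ occurs, then $\PP_m(\mathcal B_{m+k})\le\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both parts we write $s=s_t$ and $\sigma=\sigma_t$, where $t=m+k$ in part (b). Thus $2^ts^d=A^d$ and $s=A^2\sigma$. We apply Markov's inequality to the two conditions. Condition (i) implies $\sum_{\bx\in X_t}e_\sigma^\otimes(\bx)>e^{-d}$. For condition (ii), we may assume $s<1/2$, and we use $V_s\ge0$. We also need the numerical bounds
\begin{equation}\label{eq:numerical}
1+\tfrac12(3e)^d+4ad\,3^d\le(0.35+0.72a)10^d\le a\,10^d\qquad(a,d\ge2).
\end{equation}

(a) Since $X_1=(1/2,\dots,1/2)+\ZZ^d$, Lemma~\ref{lem:average} and \eqref{eq:onedim} give
\[
\EE_1\sum_{\bx\in X_i}f^\otimes(\bx)\le2^{i-1}\Bigl(\int f\Bigr)^d\qquad(i\ge1,\ f\in\{\tau_s,e_\sigma\}).
\]
So (i) has probability at most $\frac12(2e/A)^d$. Summing over $1\le i\le t$ and adding the contribution of the origin gives $\EE_1V_s(\Lambda_t)\le A^{-d}$. Now use \eqref{eq:numerical}.

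(b) By \eqref{eq:good}, the lattice $\Lambda_{m-1}$ is $\ell$-dense with $\ell=4A^4s$, because $2s_{m-1}=2^{1+1/d}A^4s$. Apply Lemma~\ref{lem:average}, and then Lemma~\ref{lem:riemann} to the coset $X_m$ and the function $f(2^{-i}\,\cdot)$. For $i\ge0$ and $f\in\{\tau_s,e_\sigma\}$, this yields
\begin{equation}\label{eq:mixing}
\EE_m\sum_{\bx\in X_{m+i}}f^\otimes(\bx)\le2^{m+i-1}\Bigl(2^{-i}\ell+\int f\Bigr)^d .
\end{equation}
Take $i=k$ and $f=e_\sigma$. As $2^{-k}\ell=4A^{6-4d}\sigma\le\sigma$, condition (i) has probability at most $\frac12(3e/A)^d$.

For (ii), we first show that the early levels contribute nothing. By \eqref{eq:good}, each $\bx\in\Lambda_m\setminus\ZZ^d$ has $\|\bx\|_\infty\ge\sigma_m=A^2s$. Since $2^iX_{m+i}\subset X_m$, each $\bx\in X_{m+i}$ with $1\le i\le2a$ has $\|\bx\|_\infty\ge s$. Hence $\tau_s^\otimes$ vanishes on $\Lambda_{m+2a}\setminus\{\boldsymbol0\}$, whatever the new digits are.

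For the remaining levels we use \eqref{eq:mixing} and $\sum_{i\le k}2^{i-k-1}\le1$. This gives
\[
\EE_mV_s(\Lambda_t)\le A^{-d}+\sum_{i=2a+1}^k2^{i-k-1}\Bigl[(1+2^{2-i}A^4)^d-1\Bigr].
\]
By the binomial theorem, the summand is nonincreasing in $i$. At $i=2a+1$ it is at most
\[
A^{2-4d}(1+2A^2)^d\le3^dA^{2-2d}\le(3/A)^d .
\]
There are at most $k=4ad$ summands, so (ii) has probability at most $(1+4ad\,3^d)A^{-d}$. Again \eqref{eq:numerical} finishes the proof.
\end{proof}

We now let $u$ range over the finite subsets of $\mathcal I$ with $|u|\ge2$. Fix $\varepsilon>0$, and define $\theta\in(0,1/4)$ by $(1+\varepsilon/2)(1-2\theta)=1+\varepsilon/4$. Choose a rational $\beta\in(0,1)$ with $\beta^{-4}\le2^\theta$. Then choose an integer $a_0\ge2$ so large that
\begin{equation}\label{eq:a0}
a\le2^{\theta a}\ \text{ for all }a\ge a_0,\qquad
\Bigl(1+\frac4\varepsilon\Bigr)\sum_{d\ge2}\bigl(10e\,2^{-a_0/2}\bigr)^d<1-\beta .
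\end{equation}
These choices depend only on $\varepsilon$. For each $u$, take
\[
a_u=a_0+\lceil(1+\varepsilon/2)\log_2\kappa_u\rceil,
\]
and write $A_u,k_u,\pi_u,\mathcal B_{u,t}$ for the corresponding objects. The potential at level $m\ge1$ is the following function of $\bz\bmod2^m$:
\[
\Phi_m=\sum_u\ \sum_{t=m}^{m+k_u-1}\beta^{m-t}\,\PP_m(\mathcal B_{u,t}).
\]

\begin{algorithm}[ht]
\caption{Digit-by-digit construction}\label{alg:dbd}
\begin{algorithmic}[1]
\REQUIRE $\varepsilon>0$ and the set of coordinates $\mathcal I$.
\FOR{$m=1,2,\dots$}
\STATE Choose $(w_{m,j})_{j\in\mathcal I}$ so that $\Phi_{m+1}\le\EE_m\Phi_{m+1}$. If $\mathcal I$ is finite, minimize $\Phi_{m+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A nonnegative random variable always takes a value not exceeding its mean, so each step is possible. For $\mathcal I=\NN$, we use Algorithm~\ref{alg:dbd} only as an existence argument.

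\begin{theorem}\label{thm:ext}
For each $\varepsilon>0$ there is a constant $C_\varepsilon$, independent of $\mathcal I$, such that any vector $\bz$ produced by Algorithm~\ref{alg:dbd} satisfies
\[
\rho_p(S_{N,u})\le C_\varepsilon\,\kappa_u^{2+\varepsilon}
\]
for all $N\ge2$, all finite nonempty $u\subset\mathcal I$ and all $1\le p\le\infty$. In particular, there is one lattice sequence for which
\[
\sup_{d\ge1}\ \sup_{N\ge2}\ \sup_{1\le p\le\infty}\rho_p(S_{N,\{1,\dots,d\}})<\infty .
\]
If $\varepsilon$ and $\mathcal I=\{1,\dots,D\}$ are fixed, the algorithm computes $\bz\bmod2^m$ in time polynomial in $m$.
\end{theorem}

\begin{proof}
We first bound $\eta=\sum_u\beta^{-k_u}\pi_u$. With $d=|u|$, both $\beta^{-k_u}$ and $a_u$ are at most $A_u^{\theta d}$. Since $1-2\theta>1/2$,
\[
\beta^{-k_u}\pi_u\le\bigl(10A_u^{-(1-2\theta)}\bigr)^d\le\bigl(10\cdot2^{-a_0/2}\bigr)^d\kappa_u^{-(1+\varepsilon/4)d}.
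\]
The number of sets with $|u|=d$ and $\max u=n$ is at most $\binom{n-1}{d-1}=\frac dn\binom nd\le e^d(n/d)^{d-1}$. Comparison with an integral gives $\sum_{n\ge d}(n/d)^{-1-\varepsilon d/4}\le1+4/\varepsilon$. So $\eta<1-\beta$ by \eqref{eq:a0}, and
\[
\Phi^*:=\frac{\beta\eta}{1-\beta}<1 .
\]

Next we show by induction that $\Phi_m\le\Phi^*$ for all $m$. Lemma~\ref{lem:failure}(a) gives
\[
\Phi_1\le\sum_u\pi_u\sum_{i=0}^{k_u-1}\beta^{-i}\le\Phi^*.
\]
Suppose that $\Phi_1,\dots,\Phi_m\le\Phi^*$. For $t\le m$, the potential $\Phi_t$ contains the term $\PP_t(\mathcal B_{u,t})$ with weight $1$. This term is $0$ or $1$, so it must be $0$. Hence no $\mathcal B_{u,t}$ with $t\le m$ occurs, and Lemma~\ref{lem:failure}(b) applies to every $u$. We obtain
\[
\Phi_{m+1}\le\EE_m\Phi_{m+1}=\sum_u\sum_{t=m+1}^{m+k_u}\beta^{m+1-t}\,\PP_m(\mathcal B_{u,t})\le\beta(\Phi_m+\eta)\le\Phi^* .
\]
This completes the induction, and shows that none of the events $\mathcal B_{u,t}$ ever occurs.

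Let $2^t\le N<2^{t+1}$ and $d=|u|\ge2$. Then $P(\Lambda_t)\subset S_{N,u}\subset P(\Lambda_{t+1})$. By \eqref{eq:good} and Lemma~\ref{lem:ratio},
\[
\rho_p(S_{N,u})\le\frac{4s_t}{\sigma_{t+1}}=4\cdot2^{1/d}A_u^2\le24\cdot4^{a_0}\kappa_u^{2+\varepsilon}.
\]
If $|u|=1$, the first $2^t$ points are the multiples of $2^{-t}$ in $[0,1)$, and the same lemma gives $\rho_p(S_{N,u})\le4$. So we may take $C_\varepsilon=24\cdot4^{a_0}$.

Finally, fix $D$ and $\varepsilon$. In this paragraph, ``bounded'' means bounded in terms of these two quantities. Step $m$ compares $2^D$ digit vectors. Each probability in $\Phi_{m+1}$ is an average over a bounded number of continuations of the digits. It thus suffices to decide, for one continuation, whether $\mathcal B_{u,t}$ occurs, where $m<t\le m+k_u$. This involves only the points of $\Lambda_t$ whose norm is at most a bounded multiple of $2^{-m/d}$. They lie in $2^{-k_u}\Lambda_m$, and by \eqref{eq:good} every nonzero vector of $\Lambda_m$ has norm at least $\sigma_m$. Hence they have bounded coordinates in an LLL-reduced basis of $2^{-k_u}\Lambda_m$, and can be listed in time polynomial in $m$ \cite{LLL82}. Conditions (i) and (ii) are then sign tests in the fixed field $\mathbb Q(2^{1/d})$, on numbers with $O(m)$ bits.
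\end{proof}

The factor involving $\kappa_u$ cannot be removed, and its exponent cannot be lowered below $1$.

\begin{proposition}\label{prop:lower}
Let $(z_j)_{j\in\NN}$ be any odd $2$-adic integers, and let $d\ge2$ and $m\ge1$. There is a set $u$ with $|u|=d$ and $\kappa_u\le2^{m-1}$ such that $\rho_p(S_{2^m,u})\ge2^m/3$ for all $1\le p\le\infty$.
\end{proposition}

\begin{proof}
Among the first $2^{m-1}d$ components, some $d$ are congruent modulo $2^m$. Let $u$ be their index set. Then $S_{2^m,u}$ consists of equally spaced points on the main diagonal, so $q_p=d^{1/p}2^{-m-1}$. The vertex $(0,1,0,1,\dots)$ differs from each point of the diagonal by at least $1/2$ in at least $\lfloor d/2\rfloor\ge d/3$ coordinates. Hence $h_p\ge d^{1/p}/6$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

Rank-1 lattice designs can be quasi-uniform with an absolute constant, for every dimension and every number of points. Such a design is found at a cost that exceeds the cost of listing its points only by logarithmic factors. At the price of a much larger constant, the designs can be nested in both the number of points and the dimension, with control over all coordinate projections.

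Our results are theoretical, and we report no numerical experiments. We have not optimized the constants. In particular, $C_\varepsilon$ and the dependence of the cost of Algorithm~\ref{alg:dbd} on $D$ are too large for practical use; Algorithm~\ref{alg:cbc} is the one intended for applications.

Several questions remain. We do not know whether an absolute bound is attainable by vectors of Korobov form, or by a deterministic algorithm whose cost is polynomial in $d$ and $\log N$ jointly. The optimal exponent of $\kappa_u$ in Theorem~\ref{thm:ext} lies between $1$ and $2$, and its value is also open.

\begin{thebibliography}{99}\small
\bibitem{BH17} D.~Badziahin and S.~Harrap, Cantor-winning sets and their applications, \emph{Adv. Math.} 318 (2017), 627--677.
\bibitem{BV11} D.~Badziahin and S.~Velani, Multiplicatively badly approximable numbers and generalised Cantor sets, \emph{Adv. Math.} 228 (2011), 2766--2796.
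\bibitem{B72} G.~J. Butler, Simultaneous packing and covering in Euclidean space, \emph{Proc. London Math. Soc.} (3) 25 (1972), 721--735.
\bibitem{DRH09} E.~R. van Dam, G.~Rennen and B.~Husslage, Bounds for maximin Latin hypercube designs, \emph{Oper. Res.} 57 (2009), 595--608.
\bibitem{DGLPS25} J.~Dick, T.~Goda, G.~Larcher, F.~Pillichshammer and K.~Suzuki, On the quasi-uniformity properties of quasi-Monte Carlo point sets and sequences -- Part I: Lattices and Kronecker sequences, arXiv:2502.06202.
\bibitem{DKP22} J.~Dick, P.~Kritzer and F.~Pillichshammer, \emph{Lattice Rules}, Springer, Cham, 2022.
\bibitem{EOR91} N.~D. Elkies, A.~M. Odlyzko and J.~A. Rush, On the packing densities of superballs and other bodies, \emph{Invent. Math.} 105 (1991), 613--639.
\bibitem{ES73} P.~Erd\H{o}s and J.~L. Selfridge, On a combinatorial game, \emph{J. Combin. Theory Ser. A} 14 (1973), 298--301.
\bibitem{G24} T.~Goda, The Sobol' sequence is not quasi-uniform in dimension 2, \emph{Proc. Amer. Math. Soc.} 152 (2024), 3209--3213.
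\bibitem{GMR05} V.~Guruswami, D.~Micciancio and O.~Regev, The complexity of the covering radius problem, \emph{Comput. Complexity} 14 (2005), 90--121.
\bibitem{H21} X.~He, Lattice-based designs possessing quasi-optimal separation distance on all projections, arXiv:1709.02062.
\bibitem{HGL25} X.~He, J.~Gong and Z.~Li, Optimized and regularly repeated lattice-based Latin hypercube designs for large-scale computer experiments, arXiv:2506.04582.
\bibitem{HHLL00} F.~J. Hickernell, H.~S. Hong, P.~L'Ecuyer and C.~Lemieux, Extensible lattice sequences for quasi-Monte Carlo quadrature, \emph{SIAM J. Sci. Comput.} 22 (2000), 1117--1138.
\bibitem{HN03} F.~J. Hickernell and H.~Niederreiter, The existence of good extensible rank-1 lattices, \emph{J. Complexity} 19 (2003), 286--300.
\bibitem{JMY90} M.~E. Johnson, L.~M. Moore and D.~Ylvisaker, Minimax and maximin distance designs, \emph{J. Statist. Plann. Inference} 26 (1990), 131--148.
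\bibitem{LLL82} A.~K. Lenstra, H.~W. Lenstra, Jr. and L.~Lov\'asz, Factoring polynomials with rational coefficients, \emph{Math. Ann.} 261 (1982), 515--534.
\bibitem{NC06a} D.~Nuyens and R.~Cools, Fast algorithms for component-by-component construction of rank-1 lattice rules in shift-invariant reproducing kernel Hilbert spaces, \emph{Math. Comp.} 75 (2006), 903--920.
\bibitem{NC06b} D.~Nuyens and R.~Cools, Fast component-by-component construction of rank-1 lattice rules with a non-prime number of points, \emph{J. Complexity} 22 (2006), 4--28.
\bibitem{ORW22} O.~Ordentlich, O.~Regev and B.~Weiss, New bounds on the density of lattice coverings, \emph{J. Amer. Math. Soc.} 35 (2022), 295--308.
\bibitem{PZ23} L.~Pronzato and A.~Zhigljavsky, Quasi-uniform designs with optimal and near-optimal uniformity constant, \emph{J. Approx. Theory} 294 (2023), 105931.
\bibitem{R50} C.~A. Rogers, A note on coverings and packings, \emph{J. London Math. Soc.} 25 (1950), 327--331.
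\bibitem{SG26} N.~Sakai and T.~Goda, Space-filling lattice designs for computer experiments, arXiv:2602.15390.
\bibitem{SR02} I.~H. Sloan and A.~V. Reztsov, Component-by-component construction of good lattice rules, \emph{Math. Comp.} 71 (2002), 263--273.
\bibitem{S26} K.~Suzuki, Separation properties of scrambled digital nets and related random point sets, arXiv:2607.29063.
\bibitem{W05} H.~Wendland, \emph{Scattered Data Approximation}, Cambridge University Press, 2005.
\bibitem{WBG21} G.~Wynne, F.-X. Briol and M.~Girolami, Convergence guarantees for Gaussian process means with misspecified likelihoods and smoothness, \emph{J. Mach. Learn. Res.} 22 (2021), Paper No.~123.
\bibitem{YG26} S.~Yang and T.~Goda, Exact construction of quasi-uniform designs over polytopal domains, arXiv:2610.41592.
\end{thebibliography}

\end{document}
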